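# Derivative-Free Methods beyond Lipschitz Continuity of Gradients: Exact Smoothness Classes and Sharp Generic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free method DFC of Khanh, Mordukhovich, and Tran accepts any gradient approximation whose error is of the order of the sampling radius. We study it on all functions for which finite differences have this property. For central differences, these are exactly the functions whose gradient belongs to the Zygmund class. We prove that, after almost every linear perturbation of such a function on $\mathbb R^n$, all bounded runs of DFC have finite length, with no Kurdyka–Łojasiewicz assumption. Moreover, they reach an $\varepsilon$-stationary point within $(\log\frac1\varepsilon)^{1+n/2+o(1)}$ iterations. For convex functions, the exponent drops to $3/2$. Both exponents are sharp in every dimension $n\ge2$. On the class determined by forward differences, $O(\log\frac1\varepsilon)$ iterations suffice.

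## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n,$$

where $f$ is $\mathcal C^1$-smooth and only its values can be computed. Khanh, Mordukhovich, and Tran [14] introduced for it the *derivative-free method with constant stepsize* (DFC). This method replaces the gradient by any mapping $\mathcal G$ satisfying

$$\|\mathcal G(x,\delta)-\nabla f(x)\|\le C\delta. \tag{1.1}$$

They verify (1.1) for finite differences when $\nabla f$ is Lipschitz continuous, and they prove convergence of the iterates under the Kurdyka–Łojasiewicz (KL) property. They regard the class $\mathcal C^{1,1}$ of functions with locally Lipschitz gradients as the limit of this approach, for lack of error bounds outside it. However, the formulation of DFC involves only (1.1). This suggests the following question.

*For which functions do finite differences satisfy (1.1), and how fast is DFC on all of them?*

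Error estimates for finite differences [4] and the $O(n\varepsilon^{-2})$ evaluation bound of [12] assume a Lipschitz gradient. Related adaptive rules for the difference interval appear in [5, 15]. For $\nu$-Hölder gradients, first-order methods have the polynomial bound $O(\varepsilon^{-1-1/\nu})$; see [7]. Another line of research studies the *tilted* functions

$$f_v(x):=f(x)-\langle v,x\rangle$$

and shows that their stationary points are nondegenerate for almost every $v$. This is known under $\mathcal C^2$-smoothness by Sard's theorem (see [20] for constrained problems) and under semialgebraicity [9]. To our knowledge, the question above has not been considered.

Its first part is settled by classical approximation theory [19, 22]. Forward differences satisfy (1.1) exactly when each partial derivative is Lipschitz in its own variable. Central differences do so exactly when $\nabla f$ is a *Zygmund* mapping. The latter class contains the thin-plate splines used as surrogate models, as well as functions that are nowhere twice differentiable.

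Our main results concern the second part. With $\mathcal L:=\log(1/\varepsilon)$, the number of iterations needed to reach $\|\nabla f_v\|\le\varepsilon$ is bounded as follows.

| Functions | Tilts $v$ | Iterations |
|---|---|---|
| forward class | almost all | $O(\mathcal L)$ |
| central class | almost all | $\mathcal L^{1+n/2+o(1)}$ |
| central class, convex | almost all | $\mathcal L^{3/2+o(1)}$ |
| central class, strongly convex | all | $O(\mathcal L^2)$ |

The last three exponents are sharp for every $n\ge2$ and every choice of the parameters of DFC.

The upper bounds combine two known ideas. Divided differences of Zygmund functions form martingales with bounded increments [2, 16]; see also [8]. Near-critical values can be counted scale by scale, as in Yomdin's quantitative Sard theorem [21]. Our convex example adapts Kahane's construction of singular measures [13]. The dimension-dependent lower bound uses a new coupling of the branches of a Zygmund function.

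Section 2 recalls the method and the tools we cite. Section 3 identifies the two classes. Section 4 contains estimates valid for every objective, and Section 5 treats almost all tilts. Sharpness is proved in Section 6, and Section 7 lists open questions.

## 2. Preliminaries

We use the Euclidean norm and the associated operator norm. The letter $c$ denotes positive constants that may change from line to line.

Following [14, Definition 3.1], we call $\mathcal G$ a *global approximation* of $\nabla f$ if (1.1) holds for all $x$ and all $\delta>0$. It is a *local approximation* if, for each bounded set $\Omega$ and each $\Delta>0$, estimate (1.1) holds on $\Omega\times(0,\Delta]$ with some $C$. The *forward* and *central* differences have the respective components

$$\mathcal G_i(x,\delta)=\frac{f(x+\delta e_i)-f(x)}{\delta},\qquad \mathcal G_i(x,\delta)=\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta}.$$

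**Algorithm 1 (DFC, [14]).**

- **Step 0.** Fix $x^1\in\mathbb R^n$ and parameters $\delta_1,C_1,\kappa>0$, $\theta\in(0,1)$, $\mu>2$, $r>1$.
- **Step 1.** Let $\delta_{k+1}$ be the first $\delta\in\{\delta_k,\theta\delta_k,\theta^2\delta_k,\dots\}$ with $\|\mathcal G(x^k,\delta)\|>\mu C_k\delta$. Put $g^k:=\mathcal G(x^k,\delta_{k+1})$.
- **Step 2.** Write $\tau_k:=\kappa/C_k$ and $\beta:=\frac12-\frac1\mu$. If $f(x^k-\tau_kg^k)\le f(x^k)-\beta\tau_k\|g^k\|^2$, call the iteration *successful* and put $x^{k+1}:=x^k-\tau_kg^k$, $C_{k+1}:=C_k$. Otherwise put $x^{k+1}:=x^k$, $C_{k+1}:=rC_k$.

For a local approximation, Step 1 terminates whenever $\nabla f(x^k)\ne0$. We regard a run as finished if $\nabla f(x^k)=0$.

**Definition 2.1.** Fix the parameters and a bounded set $\Omega$. The *complexity* $N_\Omega(f,\varepsilon)$ is the supremum of all $K$ such that, for some initial point,

$$x^k\in\Omega\quad\text{and}\quad\|\nabla f(x^k)\|>\varepsilon\qquad\text{for }k=1,\dots,K.$$

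This quantity increases with $\Omega$. We therefore take $\Omega$ to be a closed cube with integer vertices and sides parallel to the axes.

**Lemma 2.2.** *Let (1.1) hold on $\Omega\times(0,\delta_1]$, let $x^k\in\Omega$, and put $\alpha:=1+C/(\mu C_1)$. Then*

$$\|g^k-\nabla f(x^k)\|\le\frac{C}{\mu C_k}\|g^k\|,\qquad\|\nabla f(x^k)\|\le\alpha\|g^k\|. \tag{2.1}$$

*Iteration $k$ is successful provided that $C_k\ge C$ and*

$$\|\nabla f(y)-\nabla f(x^k)\|\le\tfrac12\|g^k\|\quad\text{whenever }\|y-x^k\|\le\tau_k\|g^k\|. \tag{2.2}$$

**Proof.** Step 1 and (1.1) give (2.1). Under the additional assumptions, $\langle\nabla f(y),g^k\rangle\ge(1-\frac1\mu-\frac12)\|g^k\|^2$ along the trial segment. Integration gives the test in Step 2. ∎

Recall that $f$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a nondecreasing $\Psi:(0,\eta)\to(0,\infty)$, with $1/\Psi$ integrable, such that $\|\nabla f(x)\|\ge\Psi(f(x)-f(\bar x))$ for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. We use four known results.

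**(F1)** ([1]; [14, Proposition 2.6].) Suppose that $f(x^k)-f(x^{k+1})\ge c\|\nabla f(x^k)\|\|x^{k+1}-x^k\|$ for all $k$, and that $f(x^{k+1})=f(x^k)$ implies $x^{k+1}=x^k$. If $f$ has the KL property at an accumulation point of $\{x^k\}$, then the sequence converges.

**(F2)** ([3].) A real martingale with increments bounded by $b$ satisfies $\mathbb P(|X_s-X_0|\ge t)\le2\exp(-t^2/(2sb^2))$.

**(F3)** ([18].) A maximal monotone operator $T$ on $\mathbb R^n$ is differentiable at almost every point $v$ of its domain. At such a point, $T(v)=\{z\}$ and $\|x-z\|\le c\|w-v\|$ for all $w$ near $v$ and all $x\in T(w)$.

**(F4)** ([10, 11, 17].) If the distributional Laplacian of $f$ is locally bounded, then $f\in W^{2,p}_{\rm loc}$ for all $p<\infty$. A continuous mapping in $W^{1,p}_{\rm loc}(\mathbb R^n;\mathbb R^n)$ with $p>n$ is differentiable almost everywhere and sends null sets to null sets. It also sends the set where its derivative exists and is singular to a null set.

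## 3. Exact Classes for Approximations of Gradients

**Definition 3.1.** Let $f$ be $\mathcal C^1$-smooth. We write $f\in\mathcal C^{1,1}_{\rm co}$ if, for every bounded set, there is $Z$ such that $|\partial_if(x+te_i)-\partial_if(x)|\le Z|t|$ for all $i$, all $x$ in that set, and $|t|\le1$. We write $f\in\mathcal C^{1,*}$ if, in the same sense,

$$\|\nabla f(x+h)-2\nabla f(x)+\nabla f(x-h)\|\le Z\|h\|\quad\text{for }\|h\|\le1. \tag{3.1}$$

The passage from coordinate differences to (3.1) in the next theorem is classical [19]. We include a short argument.

**Theorem 3.2.** *Let $f$ be $\mathcal C^1$-smooth.*

**(i)** *The forward difference is a local approximation of $\nabla f$ if and only if $f\in\mathcal C^{1,1}_{\rm co}$.*

**(ii)** *The central difference is a local approximation of $\nabla f$ if and only if $f\in\mathcal C^{1,*}$. If (3.1) holds for all $x,h\in\mathbb R^n$, it is a global approximation with $C=Z\sqrt n/4$.*

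**(iii)** $\mathcal C^{1,1}\subset\mathcal C^{1,1}_{\rm co}\subset\mathcal C^{1,*}$.

**Proof.** By continuity, only small $\delta$ matter in the local assertions.

(i) The $i$th error is the mean of $\partial_if(x+te_i)-\partial_if(x)$ over $t\in[0,\delta]$, which proves sufficiency. Conversely, the identity

$$\mathcal G_i(x+\delta e_i,\delta)=2\mathcal G_i(x,2\delta)-\mathcal G_i(x,\delta)$$

and (1.1) give $|\partial_if(x+\delta e_i)-\partial_if(x)|\le6C\delta$.

(ii) Sufficiency and the global assertion follow from

$$\mathcal G_i(x,\delta)-\partial_if(x)=\frac1{2\delta}\int_0^\delta\big[\partial_if(x+te_i)-2\partial_if(x)+\partial_if(x-te_i)\big]dt. \tag{3.2}$$

For necessity, let $T_i^h$ denote translation by $he_i$. Locally uniformly in $x$,

$$(T_i^{2\delta}-I)^3f(x-3\delta e_i)=6\delta\big(\mathcal G_i(x,3\delta)-\mathcal G_i(x,\delta)\big)=O(\delta^2).$$

Put $u:=\chi f$ with $\chi\in\mathcal C_c^\infty$. The discrete Leibniz rule and $f\in\mathcal C^1$ give $\|(I-T_i^h)^3u\|_\infty\le ch^2$ for $|h|\le1$. Choose a smooth probability density $\omega$ supported in $[-1,1]$, and set

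$$A_h:=\prod_{i=1}^n\Big(I-\int\omega(t)(I-T_i^{ht})^3\,dt\Big).$$

This operator is convolution with $h^{-n}K(\cdot/h)$ for a fixed $K\in\mathcal C_c^\infty$. Its factors have norm at most $7$ on $L^\infty$, so $\|u-A_hu\|_\infty\le ch^2$. For $h=2^{-j}$, the function

$$u_j:=A_{h/2}^2u-A_h^2u=(A_{h/2}+A_h)(A_{h/2}-A_h)u$$

therefore satisfies $\|D^mu_j\|_\infty\le c2^{j(m-2)}$ for $m\le3$. Thus $u=A_1^2u+\sum_{j\ge0}u_j$ in $\mathcal C^1$. A second difference of $\nabla u_j$ with increment $y$ is at most $c\min\{2^{-j},2^j\|y\|^2\}$. These bounds sum to at most $c\|y\|$, which proves (3.1).

(iii) The first inclusion is clear. The second follows from (3.2) and (ii). ∎

**Example 1.** Two familiar functions show that the inclusions are strict. On $\mathbb R^2$, the function $x_1x_2\log\|x\|$ has bounded pure second derivatives and an unbounded mixed derivative. The thin-plate spline $\|x\|^2\log\|x\|$ has unbounded pure second derivatives but belongs to $\mathcal C^{1,*}$. Indeed, the second difference of $x\log\|x\|$ is positively homogeneous of degree one in $(x,h)$ and is bounded for $\|h\|=1$.

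We next define a substitute for the Hessian. Let $\mathcal D_s$, $s\ge0$, be the family of closed dyadic subcubes of $\Omega$ with side $2^{-s}$. For $Q\in\mathcal D_s$, let $Q_i^+$ and $Q_i^-$ be its upper and lower faces orthogonal to $e_i$. Define the matrix $H_Q$ by

$$H_Qe_i:=\frac1{|Q|}\Big(\int_{Q_i^+}\nabla f-\int_{Q_i^-}\nabla f\Big).$$

Tilting $f$ does not change $H_Q$.

**Lemma 3.3.** *For $f\in\mathcal C^{1,*}$, there is $c$ such that the following hold for all $s\ge0$ and $Q\in\mathcal D_s$.*

**(i)** *If $x\in Q$ and $\|y-x\|\le\sqrt n\,2^{-s}$, then $\|\nabla f(y)-\nabla f(x)-H_Q(y-x)\|\le c2^{-s}$.*

**(ii)** *If $Q'\in\mathcal D_{s+1}$ and $Q'\subset Q$, then $\|H_{Q'}-H_Q\|\le c$. Moreover, $\|H_Q\|\le c(s+1)$.*

**(iii)** *The proportion of cubes in $\mathcal D_s$ with $\|H_Q\|>t$ is at most $c\exp(-t^2/(c(s+1)))$.*

**Proof.** Let $F_s$ be the convolution of $\nabla f$ with an even mollifier at scale $2^{-s}$. Second derivatives of the mollifier are even and have mean zero. Hence both $F_s-\nabla f$ and $D^2F_s$ are weighted integrals of the second differences in (3.1). On bounded sets, this gives

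$$\|F_s-\nabla f\|\le c2^{-s},\qquad\|D^2F_s\|\le c2^s.$$

By Taylor's formula, $\nabla f$ is within $c2^{-s}$ of an affine mapping on the $\sqrt n\,2^{-s}$-neighborhood of $Q$. Both $H_Q$ and $H_{Q'}$ are then within $c$ of its linear part. This proves (i) and (ii).

Integrals over interior faces cancel, so $H_Q$ is the average of the matrices of its $2^n$ dyadic children. The matrices along a uniformly random nested sequence of cubes thus form a martingale. Applying (F2) to each entry proves (iii). ∎

**Remark 3.4.** By (i) and (ii), the modulus of continuity of $\nabla f$ on $\Omega$ is $O(t\log(1/t))$. For semialgebraic $f$, this modulus is semialgebraic and hence $O(t)$. So the three classes coincide for semialgebraic functions.

## 4. The Derivative-Free Method for $\mathcal C^{1,*}$ Functions

The analysis in [14] rests on the eventual constancy of $\{C_k\}$, which is derived from the Lipschitz continuity of $\nabla f$. We replace it by an estimate at each scale.

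Call $Q\in\mathcal D_s$ *active* for $f$ if the set

$$E_Q:=\{x\in Q\mid\|\nabla f(x)\|\le2^{-s}\}$$

is nonempty. Let $\sigma(Q)$ be the smallest singular value of $H_Q$. With $\max\emptyset:=0$, define

$$\Lambda_S:=1+\max\{\|H_Q\|\mid Q\in\mathcal D_s\text{ active},\ s\le S\},\qquad W_s:=\sum_{Q\in\mathcal D_s\text{ active}}\frac1{1+\sigma(Q)}.$$

**Proposition 4.1.** *Let $f\in\mathcal C^{1,*}$, and let $\mathcal G$ be any local approximation of $\nabla f$. There is $c$ such that, for all integers $S\ge0$,*

$$N_\Omega(f,2^{-S})\le c\,\Lambda_S\min\Big\{4^S,\ 1+\sum_{s=0}^SW_s\Big\}. \tag{4.1}$$

*Moreover, every run contained in $\Omega$ satisfies*

$$\sum_k\|x^{k+1}-x^k\|\le c\Big(1+\sum_{s\ge0}(s+1)2^{-s}W_s\Big). \tag{4.2}$$

**Proof.** For $x^k\in\Omega$, we have $0<\|g^k\|\le\max_\Omega\|\nabla f\|+C\delta_1$. Define the *level* of iteration $k$ as the integer $s$ with

$$2^{-s-1}<\alpha\|g^k\|\le2^{-s}.$$

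If $s\ge0$, then (2.1) gives $x^k\in E_Q$ for every $Q\in\mathcal D_s$ containing $x^k$. Consider $K$ iterations as in Definition 2.1 with $\varepsilon=2^{-S}$. All their levels are below $S$.

**Claim 1.** *We have $C_k\le c\Lambda_S$ for all $k\le K+1$.*

It suffices to verify (2.2) when $C_k$ exceeds a large multiple of $\Lambda_S$. At negative levels, $\|g^k\|$ lies between two positive constants, so this follows from the uniform continuity of $\nabla f$ on bounded sets.

Suppose that the level is $s\ge0$ and that $\tau_k\le1$. Choose $j\ge0$ with $2^{-j-1}<\tau_k\le2^{-j}$, and take a cube of $\mathcal D_{s+j}$ containing $x^k$. Its ancestor in $\mathcal D_s$ is active. For $\|y-x^k\|\le\tau_k\|g^k\|\le2^{-s-j}$, Lemma 3.3 gives

$$\|\nabla f(y)-\nabla f(x^k)\|\le\big(\Lambda_S+c(j+1)\big)2^{-s-j}\le4\alpha\tau_k\big(\Lambda_S+c(j+1)\big)\|g^k\|.$$

Since $\tau_k(j+1)\to0$ as $\tau_k\to0$, condition (2.2) holds once $\tau_k\Lambda_S$ is small enough. This proves the claim.

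**Claim 2.** *If $Q\in\mathcal D_s$ and $x,y\in E_Q$, then $|f(x)-f(y)|\le c4^{-s}/(1+\sigma(Q))$.*

Lemma 3.3(i) gives $\|H_Q(y-x)\|\le c2^{-s}$. Together with $\|y-x\|\le\sqrt n\,2^{-s}$, this yields $\|y-x\|\le c2^{-s}/(1+\sigma(Q))$. The same lemma gives $\|\nabla f\|\le c2^{-s}$ on the whole segment $[x,y]$. Integration proves the claim.

By Claim 1, at most $c\Lambda_S$ iterations are unsuccessful. A successful iteration of level $s$ decreases $f$ by at least $4^{-s}/(c\Lambda_S)$. As $f$ is bounded on $\Omega$, there are at most $c\Lambda_S4^S$ successful iterations, and at most $c\Lambda_S$ of them have negative level.

Now fix an active $Q\in\mathcal D_s$ with $s\le S$. Let $k_1<\dots<k_m$ be the successful iterations of level $s$ that start in $Q$. Monotonicity of $\{f(x^k)\}$ and Claim 2 give

$$\sum_{i<m}\beta\tau_{k_i}\|g^{k_i}\|^2\le f(x^{k_1})-f(x^{k_m})\le\frac{c4^{-s}}{1+\sigma(Q)}. \tag{4.3}$$

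Hence $m\le1+c\Lambda_S/(1+\sigma(Q))$. The first term is absorbed by the second because $1+\sigma(Q)\le\Lambda_S$. Summation proves (4.1).

Estimate (4.3) holds for any finite part of a run in $\Omega$. It shows that the steps $k_1,\dots,k_{m-1}$ have total length at most $c2^{-s}$, while step $k_m$ has length at most $\tau_12^{-s}$. In the same way, the steps of negative level have total length at most $c$. By Lemma 3.3(ii), at most $c(s+1)W_s$ cubes of $\mathcal D_s$ are active. This proves (4.2). ∎

**Theorem 4.2.** *Under the assumptions of Proposition 4.1, the following hold.*

**(i)** $N_\Omega(f,\varepsilon)=O(\varepsilon^{-2}\mathcal L)$ *as* $\varepsilon\downarrow0$.

**(ii)** *If $f$ has the KL property at an accumulation point of a bounded infinite run, then the run converges to a stationary point.*

**(iii)** *If $f$ is strongly convex, then $N_\Omega(f,\varepsilon)=O(\mathcal L^2)$.*

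**Proof.** Since $\Lambda_S\le c(S+1)$, assertion (i) follows from (4.1).

For (ii), Step 2 and (2.1) verify the assumptions of (F1), so the run converges. Its gradients are nonzero and their norms have infimum zero by (i). Thus the limit is stationary.

For (iii), the minimizer $z$ satisfies $\|x-z\|\le c\|\nabla f(x)\|$. The number of active cubes in $\mathcal D_s$ is therefore bounded in $s$, and (4.1) applies. ∎

**Remark 4.3.** While $x^k\in\Omega$ and $\|\nabla f(x^k)\|>\varepsilon$, Step 1 rejects $\delta$ only if $\varepsilon<(\mu C_k+C)\delta$. By Claim 1, there are $O(\mathcal L)$ rejections in total. So the iteration bounds in this paper also bound the number of function evaluations, up to a factor $O(n)$.

## 5. Generic Convergence without the KL Property

**Theorem 5.1.** *Let $f\in\mathcal C^{1,*}$. For almost every $v\in\mathbb R^n$, the following hold for every local approximation of $\nabla f_v$, all parameters of DFC, and every bounded $\Omega$.*

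**(i)** *Every bounded run for $f_v$ has finite length and ends at, or converges to, a stationary point.*

**(ii)** $N_\Omega(f_v,\varepsilon)=O\big(\mathcal L^{1+n/2}(\log\mathcal L)^2\big)$.

**(iii)** *If $f$ is convex, then $N_\Omega(f_v,\varepsilon)=O\big(\mathcal L^{3/2}(\log\mathcal L)^{1/2}\big)$.*

**(iv)** *If $f\in\mathcal C^{1,1}_{\rm co}$, then $N_\Omega(f_v,\varepsilon)=O(\mathcal L)$.*

*The implied constants may depend on all the data except $\varepsilon$ and the initial point.*

**Proof.** Countably many cubes exhaust $\mathbb R^n$, so we may fix $\Omega$. Write $\Lambda_S(v)$ and $W_s(v)$ for the quantities associated with $f_v$. They do not depend on the algorithm.

For $Q\in\mathcal D_s$, let $V_Q$ be the compact set of tilts for which $Q$ is active. By Lemma 3.3(i), it lies within distance $c2^{-s}$ of a translate of the image of $Q$ under $H_Q$. If $\sigma_1,\dots,\sigma_n$ are the singular values of $H_Q$, then

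$$|V_Q|\le c\,2^{-ns}\prod_{i=1}^n(1+\sigma_i). \tag{5.1}$$

**Claim 1.** *For almost every $v$, we have $\Lambda_S(v)=O(\sqrt{S\log S})$.*

Let $s\ge2$, and take the union of the sets $V_Q$ over all $Q\in\mathcal D_s$ with $\|H_Q\|>B\sqrt{s\log s}$. By (5.1) and Lemma 3.3(ii, iii), its measure is at most $cs^{n-B^2/c}$. For large $B$, these measures are summable. The Borel–Cantelli lemma proves the claim.

**Claim 2.** *For almost every $v$, we have $\sum_{s\le S}W_s(v)=O\big(S^{(n+1)/2}(\log S)^{3/2}\big)$.*

The weight $1/(1+\sigma(Q))$ cancels one factor in (5.1). Hence Lemma 3.3(iii) gives

$$\int W_s(v)\,dv\le c\,2^{-ns}\sum_{Q\in\mathcal D_s}(1+\|H_Q\|)^{n-1}\le c(s+1)^{(n-1)/2}.$$

The series $\sum_{s\ge2}W_s(v)\,s^{-(n+1)/2}(\log s)^{-3/2}$ thus has a finite integral. It converges almost everywhere, which implies the claim.

The two claims and (4.1) give (ii). Claim 2 and (4.2) give finite length, and the limit is stationary as in Theorem 4.2(ii). This proves (i).

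To prove (iii), apply (F3) to $T=(\nabla f)^{-1}$. For almost every $v$ in the range of $\nabla f$ and all large $s$, the active cubes of $\mathcal D_s$ lie within $c2^{-s}$ of one point. For $v$ outside that range, compactness of $\Omega$ shows that no cube is active when $s$ is large. In both cases $W_s(v)=O(1)$. Now use (4.1) and Claim 1.

In case (iv), the Laplacian of $f$ is locally bounded. By (F4), for almost every $v$, the mapping $\nabla f_v$ has an invertible derivative at each of its zeros. There are then finitely many zeros in $\Omega$, and near each such zero $z$,

$$c^{-1}\|x-z\|\le\|\nabla f_v(x)\|\le c\|x-z\|.$$

So for large $s$, boundedly many cubes of $\mathcal D_s$ are active, and $\|\nabla f_v\|\le c2^{-s}$ on each of them. The definition of $H_Q$ gives $\|H_Q\|\le c$ for these cubes. Thus $\Lambda_S(v)$ and $W_s(v)$ are both bounded, and (4.1) completes the proof. ∎

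## 6. Sharpness of the Complexity Exponents

**Theorem 6.1.** *Let $n\ge2$ and $\Omega=[-1,2]^n$. Fix any parameters of DFC with central differences. Each assertion below holds for some coercive $f\in\mathcal C^{1,*}$ whose central difference is a global approximation of $\nabla f$.*

**(i)** *For all $v$ in a set of positive measure,*
$$\limsup_{\varepsilon\downarrow0}\frac{N_\Omega(f_v,\varepsilon)}{\mathcal L^{1+n/2}(\log\mathcal L)^{-4n}}>0.$$

**(ii)** *The function $f$ is strongly convex and, for all $v$ in a set of positive measure,*
$$\limsup_{\varepsilon\downarrow0}\frac{N_\Omega(f_v,\varepsilon)}{\mathcal L^{3/2}(\log\mathcal L)^{-1/2}}>0.$$

**(iii)** *The function $f$ is strongly convex and $N_\Omega(f,\varepsilon)\ge c\mathcal L^2$ for all small $\varepsilon$.*

The idea behind (i) is to create about $\mathcal L^{(n-1)/2}$ parallel valleys with transversal curvature about $\mathcal L^{1/2}$. Having so many valleys allows one of them to be very flat for each tilt. We first show that such a valley slows DFC down.

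### 6.1. Ill-conditioned valleys

**Lemma 6.2.** *Let the central difference of $f$ satisfy (1.1) globally with $C\le C_1/2$. Let $a>0$, $\lambda\in(0,1]$, $M\ge18$, $\rho\in(0,1)$, and*

$$R\ge3\rho+6(1+\kappa)aM\rho/C_1. \tag{6.1}$$

*Suppose that, for $u\in[-R,R]^n$,*

$$f(z+u)=a\Big(\frac\lambda2u_1^2+\psi(u_2)+\frac12\sum_{i\ge3}M_iu_i^2\Big),$$

*where the $M_i$ are constants, $\psi$ is convex, and $|\psi'(y)-My|\le M\rho/10$ for $|y|\le3\rho$. If $z+[-3\rho,3\rho]^n\subset\Omega$, then*

$$N_\Omega(f,a\lambda\rho^2)\ge\frac{M}{18\lambda}\log\frac1\rho.$$

**Proof.** Start at $x^1=z+\rho e_1+\rho e_2$, and write $u^k=x^k-z$. By (2.1), we have $\|g^k-\nabla f(x^k)\|\le\|g^k\|/4$. Hence

$$\|g^k-\nabla f(x^k)\|\le\tfrac13\|\nabla f(x^k)\|. \tag{6.2}$$

We show by induction that $0<u_1^k\le\rho$, $|u_2^k|<3\rho$, and $u_i^k=0$ for $i\ge3$.

At such a point, $\|\nabla f(x^k)\|\le4aM\rho$ and $\|g^k\|\le6aM\rho$. We also have $\delta_{k+1}<\|g^k\|/C_1$ and $\tau_k\le\kappa/C_1$. By (6.1), the trial point and all points $x^k\pm\delta_{k+1}e_i$ lie in $z+[-R,R]^n$. Therefore $g_1^k=a\lambda u_1^k$ and $g_i^k=0$ for $i\ge3$.

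For $3\rho\le|y|\le R$, the assumptions on $\psi$ give

$$\psi(y)-\psi(\rho)\ge3.6M\rho^2>\lambda\rho^2/2.$$

Since $f(x^{k+1})\le f(x^1)$, it follows that $|u_2^{k+1}|<3\rho$.

The first successful step starts at $x^1$. There, $\partial_2f\ge0.9aM\rho$ and $\|\nabla f\|\le\sqrt2\,\partial_2f$, so (6.2) gives $g_2^k\ge0.45aM\rho$. As $\tau_kg_2^k<4\rho$, we obtain $a\tau_k\le9/M$. Later stepsizes are no larger. Thus

$$(1-9\lambda/M)u_1^k\le u_1^{k+1}\le u_1^k,$$

which completes the induction. It also gives $\|\nabla f(x^k)\|\ge a\lambda\rho\,e^{-18\lambda(k-1)/M}$, and the assertion follows. ∎

### 6.2. Zygmund functions with many steep branches

We need a univariate Zygmund function that takes typical values on many steep branches. A large mean number of branches is not enough. For example, almost every level set of the Takagi function is finite [6]. We therefore couple the branches so that the sum of their reciprocal slopes is conserved.

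Put $P_t:=2(t+10)^3$, $\ell_0:=1$, and $\ell_{t+1}:=\ell_t/P_t$. Then $\log(1/\ell_t)\asymp t\log t$. We construct continuous piecewise affine functions $F_t:\mathbb R\to\mathbb R$.

At time $t$, there are nonoverlapping intervals $J$ of length $\ell_t$, called *cells*. Each cell has a finite list of *live branches*. These are intervals $I$ mapped affinely onto $J$ by $F_t$, and no two live branches overlap. The *weight* of a branch is $w=|I|/|J|$. All weights will be at most $1$.

Initially, $F_0(y)=y$ or $F_0(y)=2y$. The only cell is $[0,1]$, and its preimage is its only branch.

To pass to time $t+1$, divide each cell into $P_t$ equal parts and discard the two outer ones. Number the remaining $P_t-2$ parts from left to right. These *children* are the new cells. For each old cell, perform one of two operations.

- **Shuffle.** Assign to each live branch a number $d$ with $|d|\le w^2/2$. Group the children into consecutive odd–even pairs. Within the preimage of each pair in that branch, move the dividing point so that the odd child gets weight $w+d$ and the even child gets weight $w-d$. Interpolate affinely.
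- **Fold.** Choose a live branch of weight $w>1/4$. Cut the preimage of each child in this branch into three equal parts. Map them affinely onto that child with alternating orientations, keeping the two outer endpoint values. This gives three branches of weight $w/3$. The other live branches are only subdivided.

Elsewhere put $F_{t+1}=F_t$. We may also *freeze* a branch by removing it from its list. The function never changes on it again.

**Lemma 6.3.** *For any choice of operations, all weights at time $t$ are at least $1/(2+16t)$. The functions $F_t$ converge to a function $F$ with $\|F-F_t\|_\infty\le4\ell_{t+1}$ and*

$$|F(y+h)-2F(y)+F(y-h)|\le80h\quad\text{for all }y\in\mathbb R,\ h>0.$$

**Proof.** Put $D_t:=F_{t+1}-F_t$, so that $\|D_t\|_\infty\le2\ell_{t+1}$. A shuffle changes a slope by $|d|/(w(w\pm d))\le1$. A fold changes it by at most $4/w\le16$. Thus $D_t$ is $16$-Lipschitz, and the first two estimates follow.

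Set $\gamma_t:=\ell_{t+1}/(2+16t)$. The function $D_t$ vanishes outside the live branches of time $t$, and also within distance $\gamma_t$ of their endpoints. Let $Y=[y-h,y+h]$, and let $t^*$ be the first index with $\gamma_{t^*}<2h$.

If $t<t^*$ and $D_t$ is not identically zero on $Y$, then $Y$ lies in a live branch of time $t$. Branches are nested, so $D_0,\dots,D_{t-1}$ are affine on $Y$. Consequently, at most one index $t<t^*$ contributes to the second difference. That index and $t^*$ contribute at most $32h$ each. The remaining indices contribute at most

$$8\sum_{t>t^*}\ell_{t+1}\le16\ell_{t^*+2}\le8\gamma_{t^*}<16h.\qquad∎$$

The cells of time $t$ have total length $\prod_{j<t}(1-2/P_j)\ge1/2$. Choosing a child uniformly at each step produces a uniformly distributed cell, and the successive parities are independent fair coin tosses. In a shuffle, the expected increase of $-\log w$ is

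$$-\tfrac12\log(1-d^2/w^2)\ge\frac{d^2}{2w^2}. \tag{6.3}$$

For the next lemma, put $T_m:=m^24^m$ and $b_m:=\lfloor2^m/(16m^2)\rfloor$. Fix $m_0$ such that $b_m\ge4$ for all $m\ge m_0$.

**Lemma 6.4.** *Starting from $F_0(y)=y$, the operations can be chosen so that the following holds for all large $m$. There are cells of time $T_m$, of total length at least $1/4$, each of which has $b_m$ increasing branches of slope at least $2^{m-2}$ frozen at that time.*

**Proof.** We use the following rules. At time $T_m$, $m\ge m_0$, call a cell *rich* if it has at least $b_m$ increasing live branches of weight at most $2^{2-m}$. In each rich cell, freeze exactly $b_m$ such branches.

At each step, order the live weights of a cell as $w_1\ge\dots\ge w_\nu$. If $w_1>1/4$, fold the first branch. Otherwise shuffle with

$$d_{2j}=-d_{2j-1}=w_{2j}^2/2,$$

and assign $d=0$ to an unpaired last branch.

Both operations preserve the total live weight. Along a nested sequence of cells, freezing removes weight at most $\sum_m1/(4m^2)<1/2$. So the total live weight stays in $[1/2,1]$.

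Along the random sequence of cells, let $\nu_t$ be the number of live branches, and put $\Phi_t:=-\sum_i\log w_i$. Lemma 6.3 gives

$$0\le\Phi_t\le\nu_t\log(2+16t). \tag{6.4}$$

A fold increases $\Phi_t$ by at least $3\log3$. In a shuffle, $\sum_{i\ge2}w_i\ge1/4$. By (6.3) and the Cauchy–Schwarz inequality, the expected increase is then at least

$$\frac18\sum_jw_{2j}^2\ge\frac1{16}\sum_{i\ge2}w_i^2\ge\frac1{256\nu_t}.$$

Consider the process from just after the freezing at $T_{m-1}$ to just before the freezing at $T_m$. In this period, $\nu_t$ is nondecreasing and grows by at most two per step. Let $\vartheta$ be the first time in the period with $\nu_t\ge2^m$, or $T_m$ if there is none. If $\vartheta>T_{m-1}$, then $\nu_\vartheta\le2^m+1$. Optional stopping and (6.4) give

$$\frac{\mathbb E(\vartheta-T_{m-1})}{256\cdot2^m}\le\mathbb E(\Phi_\vartheta-\Phi_{T_{m-1}})\le cm2^m.$$

Since $T_m-T_{m-1}\ge m^24^m/2$, Markov's inequality yields $\mathbb P(\nu_{T_m}<2^m)\le c/m$.

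It remains to show that $\nu_{T_m}\ge2^m$ makes the cell rich. A fold adds one branch of each orientation. Hence the decreasing live branches outnumber the increasing ones by at most $\sum_{j<m}b_j\le2^m/16$. So at least $\frac{15}{32}2^m$ live branches are increasing. Fewer than $\frac142^m$ branches have weight above $2^{2-m}$. This leaves at least $\frac7{32}2^m\ge b_m$ suitable branches. ∎

### 6.3. Proof of Theorem 6.1

In each case, $f$ is $a$ times a fixed function satisfying (3.1) for all $x$ and $h$. By Theorem 3.2, we can fix $a>0$ so small that (1.1) holds globally with $C\le C_1/2$. The same constant serves for every $f_v$. We write $v=a\bar v$, and $\phi$ denotes a primitive of the function $F$ in use.

**Proof of (i).** Take $F$ from Lemma 6.4. For $m\ge m_0$, put

$$q_m:=b_m^{\,n-1},\qquad\lambda_m:=4/q_m,\qquad h_m:=\ell_{T_m}/(2+16T_m).$$

For each tuple $(J_2,\dots,J_n)$ of rich cells of time $T_m$, enumerate the products of their newly frozen branches as $B_0,\dots,B_{q_m-1}\subset\mathbb R^{n-1}$. These boxes have sides at least $h_m$. Over all tuples and all $m$, their interiors are pairwise disjoint.

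For each box $B$, choose a smooth function $\chi_B$ supported in its interior. We require that $\chi_B=1$ on the concentric box scaled by $3/4$ and that $\|D^i\chi_B\|_\infty\le ch_m^{-i}$ for $i\le2$. Fix a smooth $1$-periodic function $\Pi$ with $\Pi(t)=-t^2/2$ for $|t|\le1/4$. Let $p$ be the sum, over all boxes, of the functions

$$(1-\lambda_m)\,h_m^2\,\Pi\Big(\frac{x_1}{h_m}-\frac j{q_m}\Big)\,\chi_{B_j}(x_2,\dots,x_n).$$

The summands have disjoint supports and uniformly bounded Hessians. Those with a given $m$ form a finite sum of $\mathcal C^1$-norm $O(h_m)$. Hence the series converges in $\mathcal C^1$, and $\nabla p$ is globally Lipschitz. Define

$$f(x):=a\Big(\frac12x_1^2+\sum_{i\ge2}\phi(x_i)+p(x)\Big).$$

This function is coercive, and it satisfies (3.1) globally by Lemma 6.3.

Let $A_m$ be the union of the middle halves of the rich cells of time $T_m$. For large $m$, the set $[0,1]\times A_m^{n-1}\subset[0,1]^n$ has measure at least $8^{1-n}$. The points lying in infinitely many of these sets therefore form a set of positive measure. Fix such a point $\bar v$ and a large corresponding $m$.

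The coordinates $\bar v_2,\dots,\bar v_n$ determine a tuple of rich cells. Choose $\xi=h_m(l+j/q_m)$, with integers $l$ and $0\le j<q_m$, such that $|\bar v_1-\xi|\le h_m/(2q_m)$. Let $(z_2,\dots,z_n)$ be the point of the corresponding box $B_j$ with $F(z_i)=\bar v_i$. Put

$$z_1:=\xi+(\bar v_1-\xi)/\lambda_m,$$

so that $|z_1-\xi|\le h_m/8$.

On $z+[-h_m/8,h_m/8]^n$, we have $\chi_{B_j}=1$ and $p(x)=-(1-\lambda_m)(x_1-\xi)^2/2$. Therefore, on this cube,

$$f_v(z+u)=f_v(z)+\frac a2\Big(\lambda_mu_1^2+\sum_{i\ge2}M_iu_i^2\Big),\qquad2^{m-2}\le M_i\le2+16T_m.$$

Apply Lemma 6.2 with $\lambda=\lambda_m$, $M=M_2$, $R=h_m/8$, and $\rho=h_m^2$. Condition (6.1) holds for large $m$ because $Mh_m\le\ell_{T_m}\to0$. For $\varepsilon=a\lambda_m\rho^2$, we have

$$\mathcal L\asymp\log(1/\rho)\asymp T_m\log T_m\asymp m^34^m.$$

Consequently,

$$N_\Omega(f_v,\varepsilon)\ge c\,2^mq_m\mathcal L\ge c\,2^{mn}m^{-2(n-1)}\mathcal L\ge c\,\mathcal L^{1+n/2}(\log\mathcal L)^{-4n}.$$

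**Proof of (ii).** Start from $F_0(y)=2y$ and never fold or freeze. Each cell then has a single branch. If its weight is $w_t$, shuffle with $d=\zeta_t^2/2$, where $\zeta_t:=\min\{w_t,1-w_t\}$.

The weights stay in $(0,1)$, so every $F_t$ has slopes at least $1$. Hence

$$f(x):=a\Big(\phi(x_2)+\frac12\sum_{i\ne2}x_i^2\Big) \tag{6.5}$$

is strongly convex.

The random variables $w_t$ and $1-w_t$ have the same law, so both are at least $1/(2+16t)$. By (6.3), the expected increase of $-\log(w_t(1-w_t))$ is at least $\zeta_t^2/8$. Therefore

$$\sum_{t<T}\mathbb E\zeta_t^2\le16\log(2+16T),$$

and so $\mathbb E\zeta_t^2\le18/t$ for infinitely many $t$. For these $t$, Markov's inequality and symmetry give $\mathbb P(w_t\le6/\sqrt t)\ge1/4$. The middle halves of the corresponding cells have total length at least $1/16$. Thus, for a set of $\bar v\in[0,1]^n$ of positive measure, $\bar v_2$ lies in such a middle half for infinitely many $t$.

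Fix such $\bar v$ and a large such $t$. Let $I$ be the branch of that cell, and let $M\ge\sqrt t/6$ be its slope. Put $\rho:=|I|/12$, $z_2:=F_t^{-1}(\bar v_2)$, and $z_i:=\bar v_i$ for $i\ne2$. For $|y|\le3\rho$, Lemma 6.3 gives

$$|F(z_2+y)-\bar v_2-My|\le4\ell_{t+1}\le\ell_t/120=M\rho/10.$$

So Lemma 6.2 applies to $f_v$ with $\lambda=1$ and any large $R$. For $\varepsilon=a\rho^2$, we have $\mathcal L\asymp t\log t$ and

$$N_\Omega(f_v,\varepsilon)\ge c\sqrt t\,\mathcal L\ge c\,\mathcal L^{3/2}(\log\mathcal L)^{-1/2}.$$

**Proof of (iii).** Use (6.5) with $F(y):=2y+y\max\{0,\log(1/|y|)\}$ and $F(0):=0$. Then $F'\ge1$ almost everywhere, so $f$ is strongly convex. The function $F(y)-2y$ is compactly supported, is Lipschitz away from zero, and equals $-y\log|y|$ near zero. By Example 1, estimate (3.1) holds globally.

For small $\rho$, put $M:=\log(1/\rho)$. Then $|F(y)-My|\le3\rho\le M\rho/10$ for $|y|\le3\rho$. Lemma 6.2 with $z=0$ and $\lambda=1$ gives $N_\Omega(f,a\rho^2)\ge\log^2(1/\rho)/18$. ∎

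## 7. Concluding Remarks

The error bound that defines DFC determines different smoothness classes for forward and central differences, and both are larger than $\mathcal C^{1,1}$ when $n\ge2$. Convergence of bounded runs under the KL property extends to both classes, and for almost every tilt that property is unnecessary. Generic complexity remains logarithmic on the forward class. On the central class, its exact exponent is $1+n/2$, or $3/2$ under convexity.

The upper and lower generic bounds still differ by powers of $\log\log(1/\varepsilon)$, and we have not determined the exponents for $n=1$. Our lower bounds concern DFC only, and they use initial points that depend on $\varepsilon$, as Definition 2.1 permits. It remains open whether the dimension disappears from the exponent when the initial point is fixed before the tilt is drawn, or when the method uses quadratic models.
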